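# An Iterative Method for Equilibrium and Constrained Convex Minimization Problems with Sampled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yazdi, Shabani and Hashemi Sababe proved strong convergence of a viscosity scheme for a monotone equilibrium problem and a smooth constrained convex minimization problem that have a common solution in a Hilbert space. Their theorem needs exact data, with resolvent parameters $r_n$ and step sizes $\lambda_n$ bounded away from zero. We prove a theorem that contains theirs and allows each evaluation of the bifunction and of the gradient to use a single unbiased sample with a moment of order $p>1$. With single samples and viscosity weights $\alpha_n$, the iterates converge strongly, almost surely, provided that $\alpha_n/\lambda_n\to0$, $\lambda_n/r_n\to0$, $\{\alpha_n/r_n\}$ has bounded variation, and $\{r_n\}$ satisfies an explicit summability condition. When the parameter ratios are eventually monotone and the steps stay away from their upper limit, our conditions are necessary and sufficient for convergence on the whole problem class, for exact as well as sampled data.

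*2020 Mathematics Subject Classification:* 47J25, 47H05, 62L20, 65K15.

*Key words and phrases:* equilibrium problem, convex minimization, viscosity method, stochastic approximation, strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We study two problems on $C$ together. The first is the equilibrium problem for a monotone bifunction $\phi:C\times C\to\mathbb R$:

$$\text{find } u\in C \text{ such that } \phi(u,v)\ge0 \text{ for all } v\in C.$$

The second is to minimize over $C$ a convex function $g$ whose gradient is $L$-Lipschitz, $L>0$. Their solution sets are denoted by $EP(\phi)$ and $U$. We seek a point of $\Omega:=U\cap EP(\phi)$, which is assumed to be nonempty.

Both sets are fixed point sets: $EP(\phi)$ for the resolvent $Q_r$ of $\phi$, and $U$ for the mapping $W_\lambda:=P_C(I-\lambda\nabla g)$. Tian and Liu [19] combined these mappings with the viscosity method in 2012. Ten years later, Yazdi, Shabani and Hashemi Sababe [21] introduced the more general scheme

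$$\begin{cases}u_n=Q_{r_n}x_n,\\ y_n=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)T_nu_n\big),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nT_ny_n.\end{cases}\tag{1.1}$$

Here $f$ is a contraction, $F$ is Lipschitz and strongly monotone, $\lambda_n\in(0,2/L)$, and

$$T_n=I+\rho_n(W_{\lambda_n}-I),\qquad \rho_n:=\frac4{2+\lambda_nL}\in(1,2).\tag{1.2}$$

Their Theorem 3.3 gives strong convergence to the solution of the variational inequality for $\mu F-\gamma f$ over $\Omega$. Its hypotheses on the sequences are:

- $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\beta_n\to0$;
- $\{\beta_n\}$, $\{r_n\}$, $\{\lambda_n\}$ have bounded variation, and either $\{\alpha_n\}$ does too or $\alpha_n/\alpha_{n+1}\to1$;
- $\inf r_n>0$ and $\inf\lambda_n>0$.

In 2026, Sulaver [18] allowed $r_n\to0$ in the related iteration $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)TQ_{r_n}x_n$, where $T$ is strongly quasi-nonexpansive and $I-T$ is demiclosed at zero. For a general monotone bifunction, the condition obtained there is

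$$\alpha_n/r_n^2\to0,\tag{1.3}$$

up to exceptional indices of finite total weight, and the exponent $2$ is shown to be sharp. The same condition is kept in [18, Theorem 4.1], where the other step sizes may vanish. The weaker condition $\alpha_n/r_n\to0$ is obtained for special bifunctions, such as potential and cocoercive ones.

Often $\phi$ and $g$ are expectations, and only samples of them are available. For a single problem of this kind, regularized stochastic approximation converges almost surely for monotone variational inequalities in $\mathbb R^d$ [12, 14] and for smooth convex minimization in Hilbert space [13]. Bianchi [3] proved weak convergence of the averages of iterates generated by sampled resolvents. These results work with finite variance. They also do not address common solutions, since a solution of the sum of our two problems need not lie in $\Omega$ (Example 4.4).

Condition (1.3) cannot accommodate single samples. A sampled resolvent adds a variance of order $r_n^2$, while the viscosity term contracts only at the rate $\alpha_n$. Thus $r_n^2$ has to be small compared with $\alpha_n$, which is the opposite of (1.3).

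In this paper we show that (1.1) has a second regime of convergence,

$$\alpha_n\ll\lambda_n\ll r_n,\tag{1.4}$$

in which (1.3) is not needed and sampling is possible. Theorem 3.1 treats both regimes, with unbiased noise having a moment of order $p>1$, and contains [21, Theorem 3.3]. Theorem 3.2 shows that its conditions are necessary when the parameter ratios are eventually monotone and $\limsup\lambda_n<2/L$. For such parameters it also identifies $\alpha_n\lambda_n/r_n^2\to0$ as the exact replacement for (1.3) when $C=H$.

Several ingredients come from earlier work. Separated scales like (1.4) occur in the regularization methods of Cabot [6] and Buong [5]. Our variation condition on $\alpha_n/r_n$ is a discrete counterpart of one in [8]. Measuring errors over windows goes back to Kushner and Clark [15] (see also [2]), and our exponential series is modeled on Prokhorov's strong law [17]. The case of exact data under (1.3) is close to [18]. To our knowledge, the convergence of (1.1) beyond (1.3), its sampled version, and the resulting characterization are new.

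## 2. Preliminaries

The bifunctions in this paper satisfy the usual conditions:

- $(A_1)$ $\phi(x,x)=0$;
- $(A_2)$ $\phi(x,y)+\phi(y,x)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- $(A_4)$ $\phi(x,\cdot)$ is convex and weakly lower semicontinuous.

Here $x,y,z$ range over $C$.

**Lemma 2.1.** ([4, 7]) *Assume $(A_1)$–$(A_4)$. For $r>0$ and $x\in H$, exactly one point $u=Q_rx\in C$ satisfies $\phi(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The set $EP(\phi)$ is closed and convex, and equals $\{x\in C:\phi(z,x)\le0\text{ for all }z\in C\}$.*

Let $V$ be the closed linear span of $C-C$. Adding a vector of $V^\perp$ to the argument of $P_C$ does not change its value. We therefore replace $\nabla g$ by $P_V\nabla g$ and assume that $\nabla g$ takes values in $V$.

**Lemma 2.2.** *For $x,y\in C$,*

$$\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge\tfrac1L\|\nabla g(x)-\nabla g(y)\|^2 .$$

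*Consequently, $W_\lambda$ is nonexpansive for $0<\lambda\le2/L$.*

*Proof.* For a convex function with $L$-Lipschitz gradient on an open convex set, this is the Baillon–Haddad theorem in the form of [16]. Apply it on the relative interior of $C\cap E$, where $E$ is the affine hull of a finite subset of $C$ containing $x$ and $y$. By continuity, the inequality holds with the vector on the right projected onto $E-E$. Now take the supremum over $E$. □

**Lemma 2.3.** ([20, Lemma 3.1]) *Let $F:C\to H$ be $L_F$-Lipschitz and $\eta$-strongly monotone, let $0<\mu<2\eta/L_F^2$, and put $\xi:=1-\sqrt{1-\mu(2\eta-\mu L_F^2)}$. Then $I-a\mu F$ is $(1-a\xi)$-Lipschitz for every $a\in[0,1]$.*

From now on, $\{\alpha_n\}\subset[0,1]$ satisfies $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Put

$$\tau_n:=\sum_{i<n}\alpha_i,\qquad I_k:=\{n:k\le\tau_n<k+1\}.$$

The blocks $I_k$ are finite intervals of indices, and $\sum_{n\in I_k}\alpha_n\to1$.

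**Definition 2.4.** (i) A real sequence $\{\varepsilon_n\}$ is *negligible* if

$$\lim_{k\to\infty}\ \max_{m\in I_k}\Big|\sum_{n\in I_k,\ n\le m}\varepsilon_n\Big|=0 .$$

(ii) A sequence $\{\theta_n\}$ has *negligible variation* if $\{|\theta_{n+1}-\theta_n|\}$ is negligible.

(iii) For $p>1$, a sequence $\{s_n\}\subset[0,\infty)$ is *$p$-admissible* if

$$\sum_ns_n^p<\infty\quad\text{and}\quad\sum_k\exp(-\varepsilon/V_k)<\infty\ \text{ for every }\varepsilon>0,\tag{2.1}$$

where $V_k:=\sum_{n\in I_k}s_n^2$ and $\exp(-\varepsilon/0):=0$.

Negligible sequences tend to zero and form a linear space. This space contains the terms of every convergent series and every sequence that is $o(\alpha_n)$. In particular, bounded variation implies negligible variation. The second condition in (2.1) forces $V_k\to0$, and it follows from the first when $p\le2$.

**Lemma 2.5.** (i) *Suppose that $\theta_n\to0$ has negligible variation and that the partial sums of $\{b_n\}$ within the blocks are uniformly bounded. Then $\{\theta_nb_n\}$ is negligible.*

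(ii) *Let $a_n\ge0$ satisfy $a_{n+1}\le a_n+\alpha_nh(a_n)+\varepsilon_n$ for large $n$, where $\{\varepsilon_n\}$ is negligible. Suppose that $h$ is bounded above on $[0,\infty)$ and that $h\le-b<0$ on $(a,\infty)$. Then $\limsup a_n\le a$.*

*Proof.* Part (i) follows from summation by parts in each block.

For (ii), fix $\delta\in(0,b)$. An interval $[j,m)$ meets at most $\tau_m-\tau_j+2$ blocks. Hence there is $n_0$, beyond which the recursion holds, such that for $m>j\ge n_0$,

$$\sum_{n=j}^{m-1}\varepsilon_n\le\delta(1+\tau_m-\tau_j)\quad\text{and}\quad\alpha_j(b+\sup h)\le\delta .$$

If $a_n>a$ for all $n\ge n_0$, summation gives $a_n\to-\infty$, which is impossible. So, if $m$ is large and $a_m>a$, there is a last index $j\in[n_0,m)$ with $a_j\le a$. Then

$$a_m\le a+\delta-b(\tau_m-\tau_j)+\delta(1+\tau_m-\tau_j)\le a+2\delta.\qquad\square$$

**Lemma 2.6.** *Let $\{X_n\}$ be real martingale differences, with $\mathbb E[X_n\mid\mathcal G_n]=0$.*

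(i) (Chow; see [11, Theorem 2.17]) *If $1<p\le2$ and $\sum\mathbb E|X_n|^p<\infty$, then $\sum X_n$ converges almost surely.*

(ii) (Fuk [10]) *Let $p>2$, and suppose that $\mathbb E[X_n^2\mid\mathcal G_n]\le v_n$ and $\mathbb E[|X_n|^p\mid\mathcal G_n]\le w_n$ for constants $v_n,w_n$. There are $c_p,C_p>0$, depending only on $p$, such that for every finite interval $J$ and every $\varepsilon>0$,*

$$\mathbb P\Big(\Big|\sum_JX_n\Big|\ge\varepsilon\Big)\le C_p\varepsilon^{-p}\sum_Jw_n+2\exp\Big(-c_p\varepsilon^2\Big/\sum_Jv_n\Big).$$

By stopping the martingale, the same bound holds for the largest absolute partial sum within $J$.

**Lemma 2.7.** *Let $\{s_n\}$ be $p$-admissible and let $\{\mathcal G_n\}$ be a filtration. Let $Z_n\ge0$ be $\mathcal G_n$-measurable, and let $X_n$ and $M_n\ge0$ be $\mathcal G_{n+1}$-measurable. Suppose that, for a constant $K$,*

$$\mathbb E[M_n^p\mid\mathcal G_n]\le K,\qquad|X_n|\le s_nM_nZ_n,\qquad\mathbb E[X_n\mid\mathcal G_n]=0 .$$

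*Then $\{X_n\}$ is negligible almost surely on the event $\{\sup Z_n<\infty\}$, and $\{s_n^2M_n^2\}$ is negligible almost surely.*

Here and below, a conditional mean such as $\mathbb E[X_n\mid\mathcal G_n]$ is understood on the events $\{Z_n\le j\}$, $j\in\mathbb N$.

*Proof.* Replacing $X_n$ by $X_n1_{\{Z_n\le j\}}$, we may assume that $Z_n\le j$. For $p\le2$, the first claim follows from Lemma 2.6(i). For $p>2$, apply Lemma 2.6(ii) to each $I_k$. The resulting probabilities are summable by (2.1), and the Borel–Cantelli lemma gives the first claim.

For the second claim, note that $\sum(s_nM_n)^p<\infty$ almost surely. If $p\le2$, this gives $\sum s_n^2M_n^2<\infty$. If $p>2$, then $\{s_n^2\}$ is $(p/2)$-admissible. The first claim, with exponent $p/2$, shows that $s_n^2(M_n^2-\mathbb E[M_n^2\mid\mathcal G_n])$ is negligible. The remainder lies between $0$ and $K^{2/p}s_n^2$, so it is negligible because $V_k\to0$. □

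## 3. An Iterative Scheme with Sampled Data

Our assumptions on the problem are those of [21, Theorem 3.3]. The bifunction $\phi$ satisfies $(A_1)$–$(A_4)$. The function $g:C\to\mathbb R$ is convex and differentiable with $L$-Lipschitz gradient, and $\Omega\neq\emptyset$. The mapping $f:C\to C$ is a $\kappa$-contraction, $F,\mu,\xi$ are as in Lemma 2.3, and $\gamma>0$ satisfies $\nu:=\xi-\gamma\kappa>0$.

Put $A:=\mu F-\gamma f$. The mapping $P_\Omega(I-A)$ is a $(1-\nu)$-contraction. Its fixed point $q$ is the unique point of $\Omega$ such that

$$\ell(x):=\langle Aq,x-q\rangle\ge0,\qquad x\in\Omega.\tag{3.1}$$

We also write $G(x):=g(x)-g(q)\ge0$.

Let $\beta_n\in[0,1]$, $r_n>0$ and $\lambda_n\in(0,2/L)$. All parameter sequences are deterministic. With $\rho_n$ as in (1.2), the version of $T_n$ with gradient error $\zeta$ is

$$T_n(x,\zeta):=x+\rho_n\big(P_C(x-\lambda_n(\nabla g(x)+\zeta))-x\big).$$

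At step $n$ we receive a random bifunction $\phi_n$ satisfying $(A_1)$–$(A_4)$, with resolvent $Q^{\phi_n}_r$. We also receive two gradient evaluations, with errors $\zeta_n$ and $\zeta_n'$. Starting from $x_1\in C$, define

$$\begin{cases}u_n=Q_{r_n}^{\phi_n}x_n,\qquad t_n=P_CT_n(u_n,\zeta_n),\\ y_n=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)t_n\big),\\ x_{n+1}=P_C\big((1-\beta_n)y_n+\beta_nT_n(y_n,\zeta_n')\big).\end{cases}\tag{3.2}$$

The projections defining $t_n$ and $x_{n+1}$ keep the arguments of $F$ and $f$ in $C$. With exact data they are inactive whenever (1.1) is well defined, and (3.2) then coincides with (1.1).

Let $\mathcal F_n\subset\mathcal F_n'\subset\mathcal F_n''\subset\mathcal F_{n+1}$ describe the information available once $x_n$, $u_n$, $y_n$ and $x_{n+1}$, respectively, have been computed. All random quantities are assumed to be strongly measurable at the stage where they arise. Fix $p>1$ and deterministic noise levels $\sigma_n,\sigma_n'\ge0$, and put $\psi_n:=\phi_n-\phi$. We make two assumptions on the samples.

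$(S_1)$ For each $z\in C$, we have $\mathbb E[\psi_n(z,x_n)\mid\mathcal F_n]=0$ and

$$|\psi_n(z,x)-\psi_n(z,y)|\le\sigma_nM_n(z)(1+\|x\|+\|y\|)\|x-y\|,\qquad x,y\in C,$$

where $\mathbb E[M_n(z)^p\mid\mathcal F_n]$ is bounded by a constant depending only on $z$.

$(S_2)$ We have $\mathbb E[\zeta_n\mid\mathcal F_n']=0$, $\mathbb E[\zeta_n'\mid\mathcal F_n'']=0$ and

$$\|\zeta_n\|\le\sigma_n'N_n(1+\|u_n\|),\qquad\|\zeta_n'\|\le\sigma_n'N_n'(1+\|y_n\|),$$

where $\mathbb E[N_n^p\mid\mathcal F_n']$ and $\mathbb E[(N_n')^p\mid\mathcal F_n'']$ are bounded by a constant.

*Exact data* means $\sigma_n=\sigma_n'=0$, and *single samples* means $\sigma_n=\sigma_n'=1$. For instance, let $\phi_n(x,y)=\langle B(x,\omega_n),y-x\rangle$, where the $\omega_n$ are fresh independent copies of $\omega$ and $B(\cdot,\omega)$ is monotone and continuous. If $\phi$ is the mean bifunction, then $(S_1)$ holds with $\sigma_n=1$ as soon as $\mathbb E\|B(z,\omega)\|^p<\infty$ for each $z$. No bound uniform in $z$ is needed.

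We can now state the main result.

**Theorem 3.1.** *In addition to the assumptions above, suppose that the following conditions hold.*

$(C_1)$ *$\alpha_n/\lambda_n\to0$.*

$(C_2)$ *At least one of the following holds:*

- (a) *$\alpha_n/r_n^2\to0$;*
- (b) *$\lambda_n/r_n\to0$, and $\{\alpha_n/r_n\}$ has negligible variation;*
- (c) *$\nabla g(q)=0$, $\alpha_n\lambda_n/r_n^2\to0$, and $\{\alpha_n/r_n\}$ has negligible variation.*

$(C_3)$ *$\{\sigma_nr_n\}$ and $\{\sigma_n'\lambda_n\}$ are $p$-admissible.*

$(C_4)$ *Either $\limsup\lambda_n<2/L$, or else $\lambda_n\to2/L$, $\beta_n\to0$ and $\{\alpha_n\}$ has negligible variation.*

*Then, almost surely, the sequences $\{x_n\}$ and $\{u_n\}$ generated by (3.2) converge in norm to $q$.*

For the converse, fix $p$, the noise levels and the parameter sequences. Call this choice *valid* if $x_n\to q$ almost surely for every problem as above, every initial point, and all samples satisfying $(S_1)$ and $(S_2)$.

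**Theorem 3.2.** *Condition $(C_3)$ is necessary for validity. Suppose further that $\limsup\lambda_n<2/L$ and that the ratios*

$$\alpha_n/\lambda_n,\quad\alpha_n/r_n,\quad\alpha_n/r_n^2,\quad\lambda_n/r_n,\quad\alpha_n\lambda_n/r_n^2$$

*are eventually monotone.*

(i) *The choice is valid if and only if $(C_1)$ and $(C_3)$ hold and either $\alpha_n/r_n^2\to0$ or $\lambda_n/r_n\to0$.*

(ii) *It is valid on the subclass of problems with $C=H$ if and only if $(C_1)$ and $(C_3)$ hold and $\alpha_n\lambda_n/r_n^2\to0$.*

Theorem 3.2 is proved in Section 4. The proof of Theorem 3.1 needs two more lemmas.

**Lemma 3.3.** *Let $x,z\in C$ and $\zeta\in H$. Put*

$$w:=P_C(x-\lambda_n(\nabla g(x)+\zeta)),\qquad d:=w-x,\qquad\Gamma:=\langle\nabla g(x),w-q\rangle+\tfrac{\rho_nL}4\|d\|^2 .$$

*Then*

$$\Gamma\ge\frac{\rho_n-1}2\Big(G(w)+\frac L4\|d\|^2\Big),\qquad\Gamma\ge\frac{\rho_n-1}{\rho_nL}\|\nabla g(x)-\nabla g(q)\|^2,\tag{3.3}$$

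*and*

$$\|T_n(x,\zeta)-z\|^2\le\|x-z\|^2-2\lambda_n\Gamma+4\lambda_n\|\nabla g(x)\|\,\|z-q\|+R_n(x,\zeta,z),\tag{3.4}$$

*where $R_n(x,\zeta,z):=-2\rho_n\lambda_n\langle\zeta,W_{\lambda_n}x-z\rangle+2\rho_n\lambda_n^2\|\zeta\|^2$.*

*Proof.* We omit the index $n$ and put $v:=\nabla g(x)-\nabla g(q)$. Convexity and the descent inequality give

$$\langle\nabla g(x),w-q\rangle\ge G(w)-\tfrac L2\|d\|^2 .$$

Since $\langle\nabla g(q),w-q\rangle\ge0$, Lemma 2.2 gives

$$\langle\nabla g(x),w-q\rangle\ge\tfrac1L\|v\|^2-\|v\|\|d\|\ge-\tfrac L4\|d\|^2 .$$

Combining these two estimates with weights $(\rho-1)/2$ and $(3-\rho)/2$ proves the first bound in (3.3). The second follows by minimizing $\frac1L\|v\|^2-\|v\|\|d\|+\frac{\rho L}4\|d\|^2$ over $\|d\|$.

The projection inequality reads $\langle d+\lambda\nabla g(x)+\lambda\zeta,w-z\rangle\le0$. As $2-\rho=\rho\lambda L/2$, we obtain

$$\begin{aligned}\|x+\rho d-z\|^2&=\|x-z\|^2+2\rho\langle d,w-z\rangle-\rho(2-\rho)\|d\|^2\\&\le\|x-z\|^2-2\rho\lambda\big(\Gamma+\langle\nabla g(x),q-z\rangle+\langle\zeta,w-z\rangle\big).\end{aligned}$$

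Now (3.4) follows from $\Gamma\ge0$, $1<\rho<2$ and $\|w-W_\lambda x\|\le\lambda\|\zeta\|$. □

The next lemma reduces (3.1) to finitely many scalar tests. This lets us avoid estimating $(x_n-u_n)/r_n$, which need not tend to zero under sampling.

**Lemma 3.4.** *Let $\mathcal H$ be a family of convex, weakly lower semicontinuous real functions on $C$ such that $\Omega=\{x\in C:h(x)\le0\text{ for all }h\in\mathcal H\}$. For every $j\in\mathbb N$ there is a finite nonnegative linear combination $\Phi_j$ of members of $\mathcal H$ such that*

$$-\ell(x)\le1/j+\Phi_j(x)\qquad\text{for }x\in C,\ \|x-q\|\le j.$$

*Proof.* The set $B:=\{x\in C:\|x-q\|\le j\}$ is convex and weakly compact. Put $h_0:=\ell+1/j$. By (3.1), no point of $B$ satisfies both $h_0\le0$ and $h\le0$ for all $h\in\mathcal H$. Compactness and lower semicontinuity give $h_1,\dots,h_m\in\mathcal H$ and $\delta>0$ such that $\max_{0\le i\le m}h_i\ge\delta$ on $B$.

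By [9], if finitely many real convex functions on a convex set are nowhere all negative, then some convex combination of them is nonnegative. Hence $\sum_{i=0}^mc_ih_i\ge\delta$ on $B$ for some $c_i\ge0$. Evaluation at $q$ shows that $c_0>0$, and we divide by $c_0$. □

*Proof of Theorem 3.1.* Let $w_n,d_n,\Gamma_n$ be the quantities of Lemma 3.3 for $(x,\zeta)=(u_n,\zeta_n)$. Put

$$e_n:=x_n-u_n,\qquad m_n(z):=\sigma_nr_nM_n(z).$$

The letter $K$ stands for constants independent of $n$, which may depend on $z$ and on the sample path. The symbol $\varepsilon_n$ stands for negligible sequences. Statements involving a fixed $z\in C$ hold almost surely and for all large $n$. The argument has five steps.

**Step 1. The basic inequalities.** The definition of $u_n$ and the monotonicity of $\phi_n$ give

$$2r_n\phi_n(z,u_n)\le2\langle z-u_n,u_n-x_n\rangle=\|x_n-z\|^2-\|u_n-z\|^2-\|e_n\|^2.\tag{3.5}$$

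By Lemma 2.7, $\{m_n(z)^2\}$ is negligible, so $m_n(z)\le1/8$ eventually. Then $(S_1)$ yields

$$\begin{aligned}2r_n|\psi_n(z,u_n)-\psi_n(z,x_n)|&\le2m_n(z)(1+2\|x_n\|+\|e_n\|)\|e_n\|\\&\le\tfrac12\|e_n\|^2+4m_n(z)^2(1+2\|x_n\|)^2 .\end{aligned}$$

Define

$$R_n^1(z):=-2r_n\psi_n(z,x_n)+4m_n(z)^2(1+2\|x_n\|)^2,$$

$$R_n^2(z):=R_n(u_n,\zeta_n,z),\qquad R_n^3(z):=\beta_nR_n(y_n,\zeta_n',z).$$

From (3.5), (3.4) and the convexity of the squared norm, we obtain

$$\|u_n-z\|^2\le\|x_n-z\|^2-\tfrac12\|e_n\|^2-2r_n\phi(z,u_n)+R_n^1(z),\tag{3.6}$$

$$\|t_n-z\|^2\le\|u_n-z\|^2-2\lambda_n\Gamma_n+4\lambda_n\|\nabla g(u_n)\|\,\|z-q\|+R_n^2(z),\tag{3.7}$$

$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2+4\lambda_n\|\nabla g(y_n)\|\,\|z-q\|+R_n^3(z).\tag{3.8}$$

For the viscosity step, the projection inequality and Lemma 2.3 give

$$\|y_n-q\|^2\le\big(\gamma\kappa\alpha_n\|x_n-q\|+(1-\xi\alpha_n)\|t_n-q\|\big)\|y_n-q\|-\alpha_n\ell(y_n).$$

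Using $2ab\le a^2+b^2$, we deduce

$$(1+\nu\alpha_n)\|y_n-q\|^2\le\gamma\kappa\alpha_n\|x_n-q\|^2+(1-\xi\alpha_n)\|t_n-q\|^2-2\alpha_n\ell(y_n).\tag{3.9}$$

**Step 2. Boundedness and the main recursion.** Write $D(x):=1+\|x-q\|^2$. Each $R_n^i(z)$ is the sum of a term of conditional mean zero and a nonnegative quadratic term. Since $\psi_n(z,z)=0$, we have

$$|\psi_n(z,x)|\le\sigma_nM_n(z)(1+\|x\|+\|z\|)\|x-z\|.\tag{3.10}$$

Also, $\|W_{\lambda_n}x-q\|\le\|x-q\|$. Apply Lemma 2.7 to the filtrations $\{\mathcal F_n\}$, $\{\mathcal F_n'\}$ and $\{\mathcal F_n''\}$, with constant $Z_n$. It shows that

$$\delta_n:=\frac{R_n^1(q)}{D(x_n)}+\frac{R_n^2(q)}{D(u_n)},\qquad\delta_n':=\frac{R_n^3(q)}{D(y_n)}$$

are negligible.

As $\phi(q,u_n)\ge0$, inequalities (3.6)–(3.8) imply

$$D(t_n)\le e^{\delta_n}D(x_n),\qquad D(x_{n+1})\le e^{\delta_n'}D(y_n).$$

Since $-2\ell(y_n)\le\nu\|y_n-q\|^2+\|Aq\|^2/\nu$, inequality (3.9) implies

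$$D(y_n)\le\gamma\kappa\alpha_nD(x_n)+(1-\xi\alpha_n)D(t_n)+K\alpha_n .$$

Put $a_n:=\log D(x_n)$. Taking logarithms and using $\delta_n\to0$, we find

$$\begin{aligned}a_{n+1}&\le a_n+\delta_n+\delta_n'+\alpha_n\big(-\xi+e^{-\delta_n}(\gamma\kappa+Ke^{-a_n})\big)\\&=a_n+\alpha_n(-\nu+Ke^{-a_n})+\varepsilon_n .\end{aligned}$$

By Lemma 2.5(ii), $\{x_n\}$ is bounded. The same inequalities show that $\{u_n\}$, $\{t_n\}$ and $\{y_n\}$ are bounded.

Lemma 2.7 now applies without normalization. Thus each $\{R_n^i(z)\}$ is negligible, and $\lambda_n\|\zeta_n\|$ and $\lambda_n\|\zeta_n'\|$ tend to zero. Moreover,

$$\|y_n-t_n\|\le K\alpha_n,\qquad\|y_n-u_n\|\le2\|d_n\|+K\alpha_n.\tag{3.11}$$

Put $\Delta_n:=\frac14\|e_n\|^2+\lambda_n\Gamma_n$. Combining (3.6)–(3.9) at $z=q$, and using $1-\xi\alpha_n\ge\frac12$, we get

$$\|x_{n+1}-q\|^2\le(1-\nu\alpha_n)\|x_n-q\|^2-2\alpha_n\ell(y_n)-\Delta_n+\varepsilon_n.\tag{3.12}$$

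Call a real sequence $\{b_n\}$ *absorbed* if, for every $\delta>0$, there is a negligible $\{\varepsilon_n\}$ with $b_n\le\delta\Delta_n+\varepsilon_n$ for large $n$. Nonnegative linear combinations of absorbed sequences are absorbed. By Young's inequality, $\{\alpha_n\|e_n\|\}$ is absorbed.

**Step 3. Tests for the minimization problem.** We show that $\{\alpha_n(\ell(u_n)-\ell(y_n))\}$ is absorbed. We also find a family $\mathcal H_U$ of continuous convex functions such that

$$U=\{x\in C:h(x)\le0\text{ for all }h\in\mathcal H_U\}$$

and $\{\alpha_nh(u_n)\}$ is absorbed for each $h\in\mathcal H_U$.

Suppose first that $\limsup\lambda_n<2/L$, and take $\mathcal H_U=\{G\}$. Then $\rho_n-1$ is bounded away from zero, so (3.3) gives

$$G(w_n)+\|d_n\|^2+\|\nabla g(u_n)-\nabla g(q)\|^2\le K\Gamma_n.\tag{3.13}$$

By $(C_1)$, $\{\alpha_n\Gamma_n\}$ is absorbed. So is $\{\alpha_n\sqrt{\Gamma_n}\}$, because

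$$\alpha_n\sqrt{\Gamma_n}\le\delta\lambda_n\Gamma_n+\frac{\alpha_n^2}{4\delta\lambda_n}.$$

Both claims now follow from (3.11), (3.13) and the inequality $G(u_n)\le G(w_n)+\|\nabla g(u_n)\|\|d_n\|$.

Suppose next that the second alternative in $(C_4)$ holds. Here we borrow the test functions of the nonlinear ergodic theorem [1]. Put $W:=W_{2/L}$, and let $\mathcal H_U$ consist of the affine functions

$$h_z(x):=\|x-Wz\|^2-\|x-z\|^2,\qquad z\in C.$$

They are nonpositive on $U$ because $W$ is nonexpansive. Conversely, $h_x(x)\le0$ forces $x=Wx$.

Since $\rho_n\to1$, $\beta_n\to0$ and the gradient errors tend to zero, we have $x_{n+1}-y_n\to0$ and $x_{n+1}-Wu_n\to0$. Using $\|Wu_n-Wz\|\le\|u_n-z\|$, we obtain

$$h_z(u_n)\le\|x_n-Wz\|^2-\|x_{n+1}-Wz\|^2+K\|e_n\|+o(1),$$

$$\ell(u_n)-\ell(y_n)\le\ell(x_n)-\ell(x_{n+1})+K\|e_n\|+o(1).$$

Multiply by $\alpha_n$. The telescoping terms become negligible by Lemma 2.5(i), and both claims follow.

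**Step 4. Tests for the equilibrium problem.** We show that $\{\alpha_n\phi(z,u_n)\}$ is absorbed for each $z\in C$. Put $\theta_n:=\alpha_n/r_n$.

In case (a), inequalities (3.5) and (3.10) give $r_n\phi(z,u_n)\le K(\|e_n\|+m_n(z))$. Therefore

$$\alpha_n\phi(z,u_n)\le\delta\|e_n\|^2+\delta m_n(z)^2+\frac{K^2\theta_n^2}{2\delta}.$$

Since $\theta_n^2=\alpha_n\cdot\alpha_n/r_n^2=o(\alpha_n)$, the claim follows.

If $\lambda_n\to2/L$, each of (b) and (c) implies (a). In these two cases we may therefore assume $\limsup\lambda_n<2/L$. In both of them $\theta_n\to0$, by $(C_1)$ and the identities

$$\theta_n=\frac{\alpha_n}{\lambda_n}\cdot\frac{\lambda_n}{r_n},\qquad\theta_n^2=\frac{\alpha_n}{\lambda_n}\cdot\frac{\alpha_n\lambda_n}{r_n^2}.$$

Add (3.6)–(3.8), use (3.11), and multiply by $\theta_n$. This gives

$$\begin{aligned}2\alpha_n\phi(z,u_n)\le{}&\theta_n\Big(\|x_n-z\|^2-\|x_{n+1}-z\|^2+\sum_{i=1}^3R_n^i(z)\Big)+K\theta_n\alpha_n\\&+K\theta_n\lambda_n\big(\|\nabla g(u_n)\|+\|\nabla g(y_n)\|\big).\end{aligned}$$

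The first term on the right is negligible by Lemma 2.5(i), and the second is $o(\alpha_n)$.

In case (b), the last term is at most $K\alpha_n\lambda_n/r_n=o(\alpha_n)$.

In case (c), estimates (3.11) and (3.13) bound the last term by $K\theta_n\lambda_n(\sqrt{\Gamma_n}+\alpha_n)$. This is absorbed, because

$$\theta_n\lambda_n\sqrt{\Gamma_n}\le\delta\lambda_n\Gamma_n+\frac{\alpha_n}{4\delta}\cdot\frac{\alpha_n\lambda_n}{r_n^2}.$$

**Step 5. Convergence in norm.** By Lemma 2.1 and Step 3, Lemma 3.4 applies to

$$\mathcal H:=\mathcal H_U\cup\{\phi(z,\cdot):z\in C\}.$$

The resulting functions $\Phi_j$ are deterministic, and together they involve only countably many points $z$. Hence, on a single event of probability one, all the sequences $\{\alpha_n\Phi_j(u_n)\}_n$ are absorbed and the conclusions of Steps 2 and 3 hold.

Fix a path in this event and an integer $j\ge\sup_n\|u_n-q\|$. Then

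$$-2\alpha_n\ell(y_n)\le\frac{2\alpha_n}j+2\alpha_n\Phi_j(u_n)+2\alpha_n(\ell(u_n)-\ell(y_n))\le\frac{2\alpha_n}j+\Delta_n+\varepsilon_n .$$

Inserting this in (3.12) yields

$$\|x_{n+1}-q\|^2\le(1-\nu\alpha_n)\|x_n-q\|^2+2\alpha_n/j+\varepsilon_n .$$

By Lemma 2.5(ii), $\limsup\|x_n-q\|^2\le3/(\nu j)$. Letting $j\to\infty$ gives $x_n\to q$. Finally, (3.6) with $z=q$ gives $u_n\to q$. □

**Remark 3.5.** Theorem 3.1 contains [21, Theorem 3.3]. With exact data, $(C_3)$ is automatic, and the lower bounds on $\lambda_n$ and $r_n$ give $(C_1)$ and $(C_2)$(a). Under the hypotheses of [21], $\{\lambda_n\}$ converges, $\beta_n\to0$, and $\{\alpha_n\}$ has negligible variation. So $(C_4)$ holds as well.

**Remark 3.6.** Single samples can be used for every $p>1$, even when the variance is infinite. Take

$$\alpha_n=1/n,\qquad\lambda_n=n^{-b}/L,\qquad r_n=n^{-c},\qquad\max\{1/2,1/p\}<c<b<1 .$$

For $p>2$, the sequence $\{r_n\}$ need not be square summable. Let $\alpha_n=1/n$, $\lambda_n=n^{-3/4}/L$ and, for large $n$, $r_n=(n(\log\log n)^d)^{-1/2}$ with $d>0$. Then $\sum_{n\in I_k}r_n^2$ is of order $(\log k)^{-d}$. By Theorem 3.2, this choice is valid exactly when $d>1$.

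## 4. Test Problems

Four examples, in dimensions one and two, prove the necessity statements. In each of them $F=I$, $\mu=\gamma=1$ and $f$ is constant, so that $q$ is the projection of that constant onto $\Omega$. The last three examples use exact data, which satisfy $(S_1)$ and $(S_2)$ at every noise level.

**Example 4.1.** Let $C=H=\mathbb R$, $\phi=0$, $g=0$ and $f\equiv0$, so that $q=0$. Let $\omega_n$ be independent and centered, with bounded $p$-th moments. Consider either of the following models, with all other errors equal to zero:

$$\phi_n(x,y)=\sigma_n\omega_n(y-x),\qquad\text{or}\qquad\zeta_n=\sigma_n'\omega_n/\rho_n.$$

Put $s_n=\sigma_nr_n$ in the first model and $s_n=\sigma_n'\lambda_n$ in the second. In both,

$$t_n=x_n-s_n\omega_n,\qquad x_{n+1}=(1-\alpha_n)t_n.$$

If $x_n\to0$, then $t_n\to0$, and $s_n\omega_n=x_n-x_{n+1}-\alpha_nt_n$ is negligible.

First let $\omega_n$ take each of the values $\pm1/s_n$ with probability $\frac12\min\{1,s_n^p\}$, and let it be zero otherwise. Then $\mathbb E|\omega_n|^p\le1$. By the second Borel–Cantelli lemma, $s_n\omega_n\to0$ almost surely only if $\sum s_n^p<\infty$.

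Next let $\omega_n$ be standard normal. The block sums of $s_n\omega_n$ are independent centered normal variables with variances $V_k$. The probability that such a sum exceeds $\sqrt\varepsilon$ in absolute value is at least a universal constant times $\exp(-\varepsilon/V_k)$. Their almost sure convergence to zero therefore forces the second condition in (2.1).

Hence $(C_3)$ is necessary.

**Example 4.2.** Let $C=H=\mathbb R$, $\phi=0$, $g(x)=Lx^2/2$ and $f\equiv1$, so that $q=0$. Here $T_nx=(1-\rho_n\lambda_nL)x$. If $x_n\to0$, then $y_n\to0$ and

$$x_{n+1}-x_n=\alpha_n+o(\alpha_n+\lambda_n).$$

Summation over $I_k$ gives $\sum_{I_k}\lambda_n\to\infty$. In particular, $\liminf\alpha_n/\lambda_n=0$.

The next two examples use the planar skew bifunction

$$\phi(u,v)=\langle Ju,v-u\rangle,\qquad J(s,h)=(h,-s),$$

and $f\equiv(1,0)$. A skew field was paired with a projection in [18, Example 5.2] to show that (1.3) is sharp. Here a gradient step of variable length takes the place of that projection.

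**Example 4.3.** Let $C=H=\mathbb R^2$ and $g(s,h)=Lh^2/2$, so that $\Omega=\{0\}$. Assume that $\limsup\lambda_n<2/L$ and $x_n\to0$. Write $u_n=(s_n,h_n)$, and note that $u_n\to0$.

Since $x_n=u_n+r_nJu_n$, the first coordinate of $x_{n+1}-x_n$ equals $\alpha_n(1-s_n)-r_nh_n$. It follows that

$$\sum_{I_k}r_nh_n\to1 .$$

The mapping $T_n$ fixes the first coordinate and multiplies the second by $1-k_n$, where $k_n=\rho_n\lambda_nL\in(0,2)$. For some $c>0$ we have $k_n(2-k_n)\ge c\lambda_n$. Hence

$$\|x_{n+1}\|^2\le\|x_n\|^2-c\lambda_nh_n^2+o(\alpha_n),$$

and so $\sum_{I_k}\lambda_nh_n^2\to0$. The Cauchy–Schwarz inequality now gives $\sum_{I_k}r_n^2/\lambda_n\to\infty$. In particular, $\liminf\alpha_n\lambda_n/r_n^2=0$.

**Example 4.4.** Assume that $\inf\lambda_n/r_n>0$, and choose $M$ with $M\lambda_n\ge r_n$ for all $n$. Let $C=\mathbb R\times[0,\infty)$ and $g(s,h)=Mh$. Then

$$U=\mathbb R\times\{0\},\qquad\Omega=EP(\phi)=(-\infty,0]\times\{0\},\qquad q=0.$$

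In contrast, every point $(s,0)$ with $s\le M$ solves the variational inequality for the sum $J+\nabla g$.

Start from $x_1=(1,0)$. If $x_n=(v_n,0)$ with $0<v_n\le1$, then

$$u_n=\frac{v_n}{1+r_n^2}(1,r_n).$$

The second coordinate of $u_n$ is at most $M\lambda_n$, so $t_n=(v_n/(1+r_n^2),0)$. Thus $x_{n+1}=y_n=(v_{n+1},0)$, where

$$v_{n+1}=\alpha_n+(1-\alpha_n)\frac{v_n}{1+r_n^2}\in(0,1].$$

If $v_n\to0$, then $v_{n+1}-v_n=\alpha_n+o(\alpha_n+r_n^2)$. Consequently $\sum_{I_k}r_n^2\to\infty$, and $\liminf\alpha_n/r_n^2=0$.

*Proof of Theorem 3.2.* Example 4.1 shows that $(C_3)$ is necessary, already when $C=H$.

Under the additional hypotheses, each of the five ratios has a limit in $[0,\infty]$. Example 4.2 makes $(C_1)$ necessary in both (i) and (ii). Example 4.3 gives the remaining condition in (ii). If $\lambda_n/r_n$ does not tend to zero, then its infimum is positive, and Example 4.4 gives $\alpha_n/r_n^2\to0$. This completes the proof of necessity in (i).

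For sufficiency, the case $\alpha_n/r_n^2\to0$ is $(C_2)$(a). In the other cases, $\alpha_n/r_n\to0$, as shown in Step 4. Being eventually monotone, this sequence has bounded variation. Thus $(C_2)$(b) holds if $\lambda_n/r_n\to0$. In (ii), $C=H$ implies $\nabla g(q)=0$, so $(C_2)$(c) holds. Theorem 3.1 applies in each case. □

Examples 4.1 and 4.4 have a further consequence that needs no monotonicity assumption. With single samples, no choice with $\inf\lambda_n/r_n>0$ is valid, because $\sum_{I_k}r_n^2$ would have to tend both to zero and to infinity. This rules out the choice $\lambda_n=r_n$, as well as constant gradient steps.

Finally, consider the powers

$$\alpha_n=n^{-a},\qquad\lambda_n=n^{-b}/L,\qquad r_n=n^{-c},\qquad0<a\le1,\quad b,c\ge0.$$

If $a<2c$, then $\sum_{I_k}r_n^2\le2k^{a-2c}$ for $k\ge1$. If $a\ge2c$, these sums do not tend to zero. So $\{n^{-c}\}$ is $p$-admissible exactly when $pc>1$ and $a<2c$. Theorem 3.2 then gives Table 1, for arbitrary $\{\beta_n\}\subset[0,1]$.

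**Table 1.** The valid exponents.

| | All closed convex sets $C$ | $C=H$ |
|---|---|---|
| Exact data | $b<a$, $\ c<\max\{a/2,\,b\}$ | $b<a$, $\ c<(a+b)/2$ |
| Single samples | $a/2<c<b<a$, $\ pc>1$ | $a/2<b<a$, $\ a/2<c<(a+b)/2$, $\ p\min\{b,c\}>1$ |

The theorem of [21] covers the case $b=c=0$ of the first row. Condition (1.3) corresponds to $c<a/2$, which does not meet the second row.
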